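\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{I}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\stm}[2]{\bigskip\noindent{\bf #1:} {\em #2}\bigskip}
\newcommand{\pf}{\noindent{\em Proof:} }

\begin{document}
\title{Multipartite Secrecy beyond Bipartite Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether several parties can distill a secret key, or prepare their correlations by public discussion, is usually tested by splitting them into two sides. We show that these tests are incomplete. For two key holders assisted by trusted helpers, we determine all the ways in which the distillability of a finite classical source can depend on who cooperates and who meets: every monotone rule occurs, with key rate exactly zero wherever the rule forbids a key. We prove the corresponding characterization for formation. We also construct a tripartite quantum state that has distillable key across each of its three splittings, although no two of the separated parties can obtain a secret bit. Its conference key rate is therefore zero. Whether a classical source can have this last property is left open.
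\end{abstract}

\section{Introduction}

Information-theoretic cryptography places no limit on the computing power of the eavesdropper. Its price is that a key cannot be created by local operations and public communication (LOPC) alone, and has to be extracted from correlations that are already partly secret \cite{Maurer}. Two questions are thus basic for any source of correlations: whether a key can be distilled from it, and whether it can be formed by LOPC \cite{RW}. When both answers are negative, the source has {\em bound information} \cite{GW}.

With more than two honest parties, the answers depend on which parties take part and which of them act jointly. The standard tool is to merge the parties into two sides. A key requires a bipartite key across every splitting that separates its holders, and formation requires formation across every splitting. In this way Ac\'\i n, Cirac and Masanes found the first bound information \cite{ACM}. Masanes and Ac\'\i n \cite{MA}, inspired by the quantum states of D\"ur and Cirac \cite{DC}, then gave a family of distributions for which both conditions are also sufficient. They used it to realize many rules of the form ``a key exists if, and only if, the parties gather in such a way''.

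Splittings also underlie the later examples of multipartite bound information \cite{PB,MK}. They decide positivity of the key rate when Eve has no side information \cite{CN}, and for the stabilizer sources of \cite{Stab}. They give a necessary condition for the conference key of any quantum state \cite{AH}. Recently, bipartite bound information \cite{PGR} and entangled states without key \cite{OAI,Faisal} were shown to exist. These results concern what happens across one splitting, and leave open whether splittings tell the whole story.

In this work we ask which rules can occur, and whether the splitting conditions have converses. We prove three results.
\begin{itemize}
\item {\em Distillation (Theorem 6).} Let two fixed parties want a key, and let the others be trusted helpers. A rule is realized by a finite classical source if, and only if, it is monotone: more cooperation and larger groups never hurt. Products of members of the Masanes--Ac\'\i n family suffice.
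\item {\em Formation (Theorem 8).} A set of partitions is the set of those in which some finite classical source can be formed by LOPC if, and only if, it is nonempty and closed under merging groups.
\item {\em Conference key (Theorem 11).} There is a tripartite quantum state with distillable key across every splitting from which no two separated parties can distill a key, even with the help of the third. For quantum sources, the converse of the splitting condition thus fails also when all parties are to hold the key.
\end{itemize}
We do not settle this last converse for classical sources.

\subsection{Examples}

The following situations all occur for classical sources; see Section \ref{ex}. Alice and Bob are the key holders.

{\bf Example 1.} Alice and Bob obtain a key if Charlie joins Alice, and also if he joins Bob. If he stays apart, no two of the three obtain a key, however much they discuss in public.

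{\bf Example 2.} Fix any graph on the helpers. Alice and Bob obtain a key if, and only if, some group contains two adjacent helpers. If the graph has an odd cycle, every splitting between Alice and Bob gives a key, while the separated parties get none.

{\bf Example 3.} A distribution of $n\geq3$ parties can be formed by LOPC as soon as any two of them meet, but not when all are apart. It has bound information that no splitting detects.

\medskip
The closest precedent we know for Example 1 is due to Bae, Cubitt and Ac\'\i n \cite{BCA}. There, moving a variable from Alice to Bob creates a key, so only one of the two splittings has key. Example 3 is a classical counterpart of entangled states that are separable across every splitting \cite{UPB,ABLS}. Arbitrary monotone rules on partitions were realized by Eggeling and Werner for a different task, quantum data hiding \cite{EW}.

\section{Bipartite secret correlations}

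All alphabets, Hilbert spaces and protocols in this paper are finite. Alice, Bob and Eve hold $N$ independent realizations of $(X_1,X_2,E)$. Alice and Bob have private randomness and exchange a public transcript $M$. The secret-key rate $S$ is the supremum of the rates of keys which, asymptotically, agree, are uniform, and have zero mutual information with $(M,E^N)$. We use the bound \cite{CK,Maurer}
\begin{equation}\label{ck}
S\geq H(X_1|E)-H(X_1|X_2).
\end{equation}
A {\em garbling} of a variable is the output of a channel applied to it.

Consider a protocol that ends with a bit $U$ for Alice and a bit $V$ for Bob. An {\em ideal secret bit} is a distribution in which $U=V$ is uniform and independent of Eve's view. If $S>0$, some protocols come arbitrarily close to an ideal secret bit in total variation distance.

For any variable $T$ jointly distributed with the honest data, let $p(m,t,u,v)$ be the law of $(M,T^N,U,V)$, and put
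\[
\Theta(T)=\sum_{m,t}\sqrt{p(m,t,0,0)\,p(m,t,1,1)} .
\]
This measures how well the key is hidden from an observer of $T$. Overlaps of this kind were compared with the error probability in \cite{GGK,OAI}.

\stm{Lemma 1}{If $\Theta(E)\leq\frac12\Pr[U\neq V]$, the output of the protocol is at distance at least $1/3$ from every ideal secret bit.}

\pf Let the distance to an ideal law $\frac12r(m,e)\delta_{uv}$ be $\epsilon$. Then $\Pr[U\neq V]\leq\epsilon$. Moreover,
\[
\sqrt{p(m,e,0,0)p(m,e,1,1)}\geq\min_u p(m,e,u,u)\geq\tfrac12r(m,e)-\sum_u\big[\tfrac12r(m,e)-p(m,e,u,u)\big]_+ .
\]
Summing gives $\Theta(E)\geq\frac12-\epsilon$. Hence $\frac12-\epsilon\leq\frac\epsilon2$. $\Box$

\section{Multipartite secret correlations}

Now there are $n\geq2$ honest parties and a source $P(X_1,\dots,X_n,E)$. Party 1 is Alice and party 2 is Bob. An {\em arrangement} is a collection of disjoint nonempty sets of parties, called groups, such that Alice and Bob belong to two different groups. Each group $G$ acts as one party holding $X_G=(X_i)_{i\in G}$. Parties in no group are {\em silent}.

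All groups may speak in public. The key must be shared by the groups of Alice and Bob and hidden from Eve. It need not be hidden from the remaining groups, which we call {\em helper groups}. The key rate in arrangement $\pi$ is denoted $S_\pi$.

We write $\sigma\leq\pi$ if every group of $\sigma$ is contained in a group of $\pi$. A set $\mathcal F$ of arrangements is {\em monotone} if $\sigma\in\mathcal F$ and $\sigma\leq\pi$ imply $\pi\in\mathcal F$.

\subsection{Bipartite splittings}

In the next two lemmas, $U$ and $V$ may be output by any two distinct groups $G$ and $G'$. Each message is generated by one group from its own data, its own randomness and the earlier messages. Hence, given the $N$ realizations $x$ of the data,
\begin{equation}\label{rect}
\Pr[m,u,v\,|\,x]=a_{m,u}(x_G)\,b_{m,v}(x_{G'})\prod_{H\neq G,G'}c_{m,H}(x_H)
\end{equation}
with nonnegative factors. The usual argument based on intrinsic information \cite{MW} takes the following form.

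\stm{Lemma 2}{(a) If $\bar T$ is a garbling of $T$, then $\Theta(T)\leq\Theta(\bar T)$. (b) If $X_G$ is independent of the data of the other groups given $T$, then $\Theta(T)\leq\frac12\Pr[U\neq V]$.}

\pf Part (a) is the Cauchy--Schwarz inequality, applied to each output of the channel. In (b), Eq.~(\ref{rect}) shows that $p(m,t,u,v)$ is a function of $(m,t,u)$ times a function of $(m,t,v)$. So $p(m,t,0,0)p(m,t,1,1)=p(m,t,0,1)p(m,t,1,0)$, and the claim follows from $\sqrt{xy}\leq(x+y)/2$. $\Box$

\subsection{Removing a helper}

The next lemma uses a splitting that does {\em not} separate the key holders.

\stm{Lemma 3}{Let $H\neq G,G'$ be a group such that $X_H$ is independent of the data of the other groups given $T$. Then $\Theta(T,X_H)=\Theta(T)$.}

\pf By (\ref{rect}) and the independence,
\[
p(m,t,x_H,u,v)=r(m,t,x_H)\,s(m,t,u,v),\qquad r(m,t,x_H)=P^N(x_H|t)\,c_{m,H}(x_H),
\]
for some $s\geq0$. Both sides of the claim equal $\sum_{m,t,x_H}r(m,t,x_H)\sqrt{s(m,t,0,0)s(m,t,1,1)}$. $\Box$

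\medskip
We will alternate Lemmas 2(a) and 3. Eve forgets enough to decouple a helper, receives that helper's data at no cost, and then forgets something else. The variable reached in the end need not be a garbling of $E$. This is how the argument goes beyond the splittings between Alice and Bob.

\section{A family of distributions and its products}

\subsection{Notation and definitions}

Let $Q$ be a set of at least two parties, and let $W$ be a positive function on $\{0,1\}^Q$ which equals $1$ on the constant strings $\mathbf 0$ and $\mathbf 1$. Put $|W|=\sum_xW(x)$. The source $P_W$ gives one bit to each party in $Q$ and nothing to the others:
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$X$ & $E$ & $|W|\,P_W$\\ \hline\hline
$\mathbf 0$ & ? & $1$\\
$\mathbf 1$ & ? & $1$\\ \hline
any other $x$ & $x$ & $W(x)$\\ \hline
\end{tabular}
\end{center}
If $W$ is unchanged by flipping all bits, $P_W$ belongs to the family of \cite{MA}.

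We describe a variable $T$ by its {\em slices} $D_t(x)=|W|\Pr[X=x,T=t]$, which sum to $W$. Conditional independence given $T$ means that every slice factorizes. A slice supported on one string, called a point mass, always factorizes.

Suppose the slices of $T$ are $D_1,\dots,D_r$ together with some point masses, and let $D_i'\geq D_i$ satisfy $\sum_iD_i'\leq W$. Then a garbling of $T$ has slices $D_1',\dots,D_r'$ together with point masses: on seeing a point mass at $x$, output $i$ with probability $(D'_i(x)-D_i(x))/(W(x)-\sum_jD_j(x))$. We call this operation, which is the garbling used in \cite{MA}, {\em padding}.

\subsection{A distribution for each arrangement}

For an arrangement $\sigma$, let $Q$ be the union of its groups and let $P_\sigma=P_W$ with
\begin{equation}\label{W}
W(x)=\begin{cases}
4&\text{if $x$ is not constant on some group of $\sigma$,}\\
1/2&\text{if $x$ is constant on every group and $x_1\neq x_2$,}\\
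1&\text{if $x$ is constant on every group and $x_1=x_2$.}
\end{cases}
\end{equation}

\stm{Lemma 4}{The source $P_\sigma$ has $S_\sigma>0$.}

The proof uses the repeated code protocol and is given in the Appendix. The next lemma treats the arrangements in which $P_\sigma$ should be useless. Its order of steps does not depend on $\sigma$, which will allow us to take products.

\stm{Lemma 5}{Let $\sigma\not\leq\pi$, and list the helper groups of $\pi$ in any order as $H_1,\dots,H_k$. For the source $P_\sigma$ there are variables $T_0=E,\bar T_0,\dots,T_k,\bar T_k$ such that:

(i) each $\bar T_i$ is a garbling of $T_i$;

(ii) for $1\leq i\leq k$, $X_{H_i}$ is independent of the data of the other groups of $\pi$ given $\bar T_{i-1}$, and $T_i=(\bar T_{i-1},X_{H_i})$;

(iii) the data of Alice's group are independent of those of the other groups of $\pi$ given $\bar T_k$.}

\pf Suppose first that some party of $Q$ is silent in $\pi$. After summing over the silent bits, every string has weight at least $2\cdot\frac12=1$. Let Eve forget the silent bits and pad the slice ``?'' to the constant function $1$. Given the resulting $\bar T_0$, all remaining bits are independent. They stay so when some of them are adjoined to $\bar T_0$, so no further garbling is needed.

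Otherwise, since $\sigma\not\leq\pi$, some group of $\sigma$ meets two different groups $K,K'$ of $\pi$. A helper group disjoint from $Q$ holds no data, so its step is trivial and we omit it. Strings that are not constant on every group of $\pi$ will remain point masses throughout. We write the other strings as $(a,b,h_1,\dots,h_k)$, with one bit per group. By (\ref{W}),
\begin{equation}\label{low}
W\geq\tfrac12\text{ always},\qquad W\geq1\text{ if }a=b,\qquad W=4\text{ if the bits of $K$ and $K'$ differ.}
\end{equation}

We maintain the following form. Apart from point masses, $T_i$ has one slice for each $h\in\{0,1\}^i$. This slice is supported on the two strings $(u,u,h,u,\dots,u)$, $u=0,1$, where it has weights $d_u(h)$. For $i=0$ it is the slice ``?'', with $d_0=d_1=1$.

To define $\bar T_i$ for $i<k$, choose $\lambda=\lambda(h)>0$ and pad the slice $h$ so that its weights on the strings $(u,u,h,w,u,\dots,u)$ are
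\[
\begin{array}{c|cc}
 & w=0 & w=1\\ \hline
u=0 & d_0 & \lambda d_0\\
u=1 & d_1/\lambda & d_1
\end{array}
\]
This matrix has rank one, so the bit $w$ of $H_{i+1}$ is independent of the other bits. Adjoining $X_{H_{i+1}}$ cuts the slice into its two columns, and $T_{i+1}$ has the required form.

We take $\lambda=1$, with one exception. If $K=H_j$ and $K'=H_l$ are both helper groups, with $j<l$, then in the step that decouples $H_l$ we take $\lambda=4$ for $h_j=0$ and $\lambda=1/4$ for $h_j=1$. From that step on,
\begin{equation}\label{d}
\{d_0,d_1\}=\{1,\tfrac14\}\text{ if }h_j=h_l,\qquad \{d_0,d_1\}=\{1,4\}\text{ if }h_j\neq h_l .
\end{equation}
Before that step, or if there is no such step, $d_0=d_1=1$. Slices with different $h$ have disjoint supports, and all strings used have $a=b$. So (\ref{low}) shows that no padding exceeds $W$.

Finally, we claim that every $h\in\{0,1\}^k$ satisfies
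\[
d_0(h)\,d_1(h)\leq W(0,1,h)\,W(1,0,h).
\]
In the exceptional case this follows from (\ref{low}) and (\ref{d}). Otherwise one of $K,K'$ contains Alice or Bob, so their bits differ in at least one of the strings $(0,1,h)$ and $(1,0,h)$. The right side is then at least $2$, and the left side is $1$.

We can therefore pad the slice $h$ on these two strings with weights whose product is $d_0(h)d_1(h)$. It then has rank one in $(a,b)$. This defines $\bar T_k$. $\Box$

\subsection{All distillation rules}

\stm{Theorem 6}{A set $\mathcal F$ of arrangements equals $\{\pi:S_\pi>0\}$ for some finite source if, and only if, it is monotone. The source can be chosen so that, in every $\pi\notin\mathcal F$, every protocol on any number of realizations leaves any two groups at distance at least $1/3$ from an ideal secret bit.}

\pf If $\sigma\leq\pi$, the groups of $\pi$ can run any protocol for $\sigma$. So monotonicity is necessary.

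Let $\mathcal F$ be monotone. Take the source consisting of independent samples of $P_\sigma$, one for each $\sigma\in\mathcal F$; for empty $\mathcal F$ this is the trivial source. By Lemma 4, $S_\sigma>0$ for all $\sigma\in\mathcal F$.

Let $\pi\notin\mathcal F$. Then $\sigma\not\leq\pi$ for every $\sigma\in\mathcal F$. Fix one order of the helper groups, apply Lemma 5 independently to each factor, and let $T_i,\bar T_i$ be the resulting tuples. Properties (i)--(iii) pass to independent products. For any protocol in which the groups of Alice and Bob output the bits, Lemmas 2 and 3 give
\[
\Theta(E)\leq\Theta(\bar T_0)=\Theta(T_1)\leq\Theta(\bar T_1)=\cdots\leq\Theta(\bar T_k)\leq\tfrac12\Pr[U\neq V].
\]
If instead one of the bits is output by a helper group, list that group first and apply Lemma 2 to $\bar T_0$. In both cases Lemma 1 completes the proof. $\Box$

\subsection{All formation rules}

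In this subsection $\sigma$ and $\pi$ are arbitrary partitions of the $n$ parties, ordered as before. Following \cite{RW,MA}, we call a source {\em formable} in $\pi$ if for every $\epsilon>0$ there are an $N$ and an LOPC protocol among the groups with the following property. Starting from at most $\epsilon N$ common secret bits, the protocol produces outputs and a transcript whose joint law is within $\epsilon$ of that of $(X^N,T)$, for some garbling $T$ of $E^N$.

Write
\[
I_\pi(X|T)=\sum_{G\in\pi}H(X_G|T)-H(X|T).
\]
The next lemma is the multipartite form of an argument of \cite{RW}.

\stm{Lemma 7}{If the groups of $\pi$ are independent given some garbling of $E$, the source is formable in $\pi$. If $I_\pi(X|T)\geq c>0$ for all garblings $T$ of $E$, it is not.}

\pf In the first case, one group samples and announces the garbled variable, and each group then samples its own data conditionally on it.

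For the second claim, consider a formation protocol. The outputs of the groups are independent given the transcript and the initial secret. So their $I_\pi$ given the transcript alone is at most $n\epsilon N$. By continuity of conditional entropy \cite{Winter}, $I_\pi(X^N|T)/N$ tends to zero with $\epsilon$.

On the other hand, if $X^{(i)}$ denotes the $i$th realization, the chain rule gives
\[
I_\pi(X^N|T)\geq\sum_iI_\pi\big(X^{(i)}\,\big|\,T,X^{(1)},\dots,X^{(i-1)}\big)\geq cN,
\]
because the $i$th conditioning variable is a garbling of $E^{(i)}$. This is a contradiction. $\Box$

\stm{Theorem 8}{A set $\mathcal G$ of partitions is the set of those in which some finite source is formable if, and only if, it is nonempty and closed under merging groups.}

\pf Every source is formable by a single group, and merged groups can run the protocol of the unmerged ones. This proves necessity.

For a partition $\pi$ with $k\geq2$ groups, let $e_G$ be the indicator string of $G\in\pi$. Let $P'_\pi=P_W$, where $W(e_G)=1/2$ for $G\in\pi$, and $W=2^n$ on all other nonconstant strings.

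We first show that $P'_\pi$ is not formable in $\pi$, using an inequality of the type found in \cite{GS}. For a distribution $q$, put
\[
\varphi(q)=\frac1k\sum_{G\in\pi}q(e_G)-\min\{q(\mathbf 0),q(\mathbf 1)\}.
\]
If $q$ is a product over the groups, then $\prod_Gq(e_G)=q(\mathbf 0)^{k-1}q(\mathbf 1)$, so $\varphi(q)\geq0$ by the inequality of arithmetic and geometric means. Also $|\varphi(q)-\varphi(q')|\leq\|q-q'\|_1$.

Let $T$ be a garbling of $E$, let $q_t$ be the law of $X$ given $T=t$, and let $\bar q_t$ be the product of its group marginals. Since $q_t(\mathbf 0)=q_t(\mathbf 1)$, the average of $\varphi(q_t)$ is $-1/(2|W|)$. Hence the average of $\|q_t-\bar q_t\|_1$ is at least $1/(2|W|)$. Now $I_\pi(X|T)$ is the average of $D(q_t\|\bar q_t)$, so Pinsker's inequality gives $I_\pi(X|T)\geq1/(8|W|^2)$. Lemma 7 applies.

Next let $\sigma\not\leq\pi$ have $r$ groups. One of them, $K$, is contained in no group of $\pi$. On strings constant on each group of $\sigma$, with $x_G$ the common bit of $G$, define
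\[
D(x)=2^{(r-1)x_K}\prod_{G\in\sigma,\,G\neq K}2^{-x_G},
\]
and let $D=0$ elsewhere. Then $D$ is a product over the groups of $\sigma$, with $D(\mathbf 0)=D(\mathbf 1)=1$ and $D\leq2^n$. If $x$ is the indicator of a group of $\pi$ and $D(x)>0$, then $x_K=0$ and $x\neq\mathbf 0$, so $D(x)\leq1/2$. Thus $D\leq W$, and padding ``?'' to $D$ makes the groups of $\sigma$ independent.

Now take the product of the $P'_\pi$ over $\pi\notin\mathcal G$. If $\sigma\in\mathcal G$, then $\sigma\not\leq\pi$ for each factor, so the product is formable in $\sigma$. If $\pi\notin\mathcal G$, a protocol forming the product in $\pi$ would form the factor $P'_\pi$, which is impossible. $\Box$

\subsection{Construction of the examples}\label{ex}

Example 1 is Theorem 6 with $\mathcal F=\{A|BC,\ AC|B\}$. The source is the product of two members of the family of \cite{MA}, with the following weights for the bits of $A$, $B$, $C$:
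\begin{center}
\begin{tabular}{|c|cccc|}\hline
 & $000,111$ & $100,011$ & $010,101$ & $001,110$\\ \hline\hline
$P_{A|BC}$ & $1$ & $1/2$ & $4$ & $4$\\
$P_{AC|B}$ & $1$ & $4$ & $1/2$ & $4$\\ \hline
\end{tabular}
\end{center}
The rule of Example 2 is monotone, so Theorem 6 applies to it as well. Example 3 is $P'_\pi$ for the partition into single parties. By Lemmas 1 and 2, it has no key across any splitting.

\section{Conference key and partial transposition}

In Example 1 the third splitting, $C|AB$, has no key. For quantum sources this restriction can be removed.

Alice, Bob and Charlie now share copies of a state whose purification is held by Eve. They use local quantum operations and public classical communication, as in \cite{HHHO,AH}. Distance means half the trace norm. We write states without normalization, and $\Gamma$ denotes transposition of Bob's systems.

\subsection{A criterion for zero key}

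Call a positive operator $\rho$ on $ABC$ {\em screened} if there are two finite decompositions $\rho^\Gamma=\sum_zR_z=\sum_jJ_j$ such that:
\begin{enumerate}
\item[(a)] $R_z\geq0$ and $R_z^\Gamma\geq0$;
\item[(b)] each $J_j$ is the tensor product of a positive operator on $A$ and a positive operator on $BC$;
\item[(c)] for all positive operators $Y_0,Y_1$ on $ABC$,
\[
\sum_z\sqrt{\tr(R_zY_0)\tr(R_zY_1)}\leq\sum_j\sqrt{\tr(J_jY_0)\tr(J_jY_1)} .
\]
\end{enumerate}
Condition (c) adapts the comparison of eavesdroppers in the less-noisy order \cite{GGK,PGR}. Transposing one party in a key protocol is an idea from \cite{BCHW}. Combining them gives a condition that constrains Bob and Charlie when they are apart, but need not do so when they measure jointly.

\stm{Lemma 9}{Tensor products of screened operators are screened. If $\rho$ is screened, every protocol of the three separated parties, on any number of copies, that outputs a bit for Alice and a bit for Bob or Charlie is at distance at least $1/3$ from an ideal secret bit.}

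\pf Conditions (a) and (b) pass to the product decompositions. For (c), fix an index $z'$ of the second factor. The operators $\tr_2[(\id\otimes R'_{z'})Y_u]$ are positive, so (c) lets us replace the $R_z$ by the $J_j$. Then fix $j$ and replace the $R'_{z'}$ by the $J'_{j'}$ in the same way.

It now suffices to treat one copy of a screened state with $\tr\rho=1$. Since $\rho=\sum_zR_z^\Gamma$ with positive terms, Eve has a measurement of the purification whose outcome $Z=z$ leaves the parties in the unnormalized state $R_z^\Gamma$.

For a fixed transcript the protocol is a tensor product of local operations. If Bob holds $V$, the effect of the outcome $(m,u,v)$ is therefore $L_{muv}=A_{m,u}\otimes B_{m,v}\otimes C_m$ with positive factors; if Charlie does, the index $v$ moves to the last factor. In both cases $L_{muv}^\Gamma=A_{m,u}\otimes K_{m,v}$ with $K_{m,v}\geq0$, and $p(m,z,u,v)=\tr(R_zL^\Gamma_{muv})$.

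Put $p'(m,j,u,v)=\tr(J_jL^\Gamma_{muv})$. It has the same marginal on $(m,u,v)$ as $p$, and by (b) it factorizes in $u$ and $v$. By (c),
\begin{align*}
\Theta(Z)&\leq\sum_{m,j}\sqrt{p'(m,j,0,0)\,p'(m,j,1,1)}\\
&=\sum_{m,j}\sqrt{p'(m,j,0,1)\,p'(m,j,1,0)}\leq\tfrac12\Pr[U\neq V].
\end{align*}
Lemma 1 applies, and Eve's measurement cannot have increased the distance. $\Box$

\subsection{A key that needs a joint measurement}

We use one known state. There is a state on $\mathbb C^4\otimes\mathbb C^4$ with positive partial transpose for which local measurements give bits with $I(U:V)>I(U:E)$ \cite{HPHH}. Such an inequality implies positive distillable key \cite{DW}, and it persists under small perturbations. Adding a little white noise, we obtain a state $\gamma$ with $\tr\gamma=1$ and a number $0<\varepsilon\leq1$ such that
\begin{itemize}
\item $\gamma\geq\varepsilon\id$, and $\gamma$ has positive partial transpose;
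\item $\gamma+\delta\id$ has distillable key for all small enough $\delta\geq0$.
\end{itemize}

Let $|\Phi\rangle=\sum_{i=1}^d|ii\rangle$ and $\eta=2^{-37}\varepsilon^2$. With Charlie holding $C$ and $C'$, define
\begin{equation}\label{r1}
\rho_1=\id+\eta\,\gamma_{AC}\otimes\proj\Phi_{C'B}.
\end{equation}

\stm{Lemma 10}{The operator $\rho_1$ is screened for every $d$. For large $d$ it has distillable key across $A|BC$.}

\pf If Bob and Charlie meet, they can project $C'B$ onto $|\Phi\rangle$. This leaves $\id+\eta d\gamma$, which has distillable key for large $d$.

We have $\rho_1^\Gamma=\id+\eta\gamma\otimes F$, where $F$ swaps $C'$ and $B$. Let $P$ range over the $16$ Pauli operators on $A$, let $O$ range over the $256$ Pauli operators on $AC$, both including the identity, and let $s=\pm1$. Identity factors are omitted. Write $\gamma=\sum_PP\otimes\gamma_P$. Each Pauli coefficient of $\gamma$ is at most $1/16$ in absolute value. Hence the absolute values of the Pauli coefficients of $\gamma_P$ sum to at most $1$, and $\|\gamma_P\|\leq1$.

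The first decomposition consists of
\[
R_0=(\tfrac12-2\eta)\id,\qquad R_{P,s}=\frac{\id+sP}{64},\qquad R_{O,s}=\frac{\eta}{512}\big[2\id+(\gamma+s\varepsilon O)\otimes F\big].
\]
These operators sum to $\rho_1^\Gamma$. Since $0\leq\gamma+s\varepsilon O\leq2\id$ and $F^\Gamma=\proj\Phi$, they satisfy (a).

With $\lambda=2^{-6}$ and $\mu=2^{10}\eta$, the second decomposition is
\[
J_{P,s}=\tfrac1{32}\,(\id+s\lambda P)\otimes(\id+s\mu\,\gamma_P\otimes F).
\]
These operators sum to $\rho_1^\Gamma$ because $\lambda\mu=16\eta$. They satisfy (b), and $J_{P,s}\geq2^{-7}\id$, because $\lambda,\mu\leq1/2$.

It remains to prove (c). By homogeneity we may assume $\tr(\rho_1^\Gamma Y_u)=1$ for $u=0,1$, so that $\frac12\leq\tr Y_u\leq2$. Each decomposition then turns $Y_0,Y_1$ into probability vectors $p,q$. Put
\[
\Delta=\sum(\sqrt p-\sqrt q)^2=2-2\sum\sqrt{pq}.
\]
We must show $\Delta_R\geq\Delta_J$, and we use
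\begin{equation}\label{hel}
\frac{(p-q)^2}{4\max\{p,q\}}\leq(\sqrt p-\sqrt q)^2\leq\frac{(p-q)^2}{4\min\{p,q\}} .
\end{equation}
Define
\[
y(K)=\tr[K(Y_0-Y_1)],\qquad\alpha=\max_P|y(P)|,\qquad\beta=\max_O|y(O\otimes F)|.
\]

For the two terms $R_{P,\pm}$ at a maximizing $P$, the probabilities are at most $1/16$, and the values of $(p-q)^2$ sum to at least $2(\alpha/64)^2$. For the two terms $R_{O,\pm}$ at a maximizing $O$, the probabilities are at most $\eta/64$, and the values of $(p-q)^2$ sum to at least $2(\eta\varepsilon\beta/512)^2$. By (\ref{hel}),
\[
\Delta_R\geq2^{-9}\alpha^2+2^{-13}\eta\varepsilon^2\beta^2 .
\]

Since $y(\rho_1^\Gamma)=0$, we have $|y(\id)|=\eta|y(\gamma\otimes F)|\leq16\eta\beta=\lambda\mu\beta$. Expanding $J_{P,s}$ gives
\[
32\,|y(J_{P,s})|\leq\lambda\mu\beta+\lambda\alpha+\mu\beta+\lambda\mu\beta\leq\lambda\alpha+2\mu\beta .
\]
There are $32$ such terms, and their probabilities are at least $2^{-8}$. By (\ref{hel}),
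\[
\Delta_J\leq2(\lambda\alpha+2\mu\beta)^2\leq4\lambda^2\alpha^2+16\mu^2\beta^2=2^{-10}\alpha^2+2^{24}\eta^2\beta^2 .
\]
As $2^{24}\eta=2^{-13}\varepsilon^2$, we obtain $\Delta_J\leq\Delta_R$. $\Box$

\subsection{Key across every splitting, and no key for any pair}

\stm{Theorem 11}{There is a finite-dimensional tripartite state with positive distillable key across each of $A|BC$, $B|AC$ and $C|AB$, such that every protocol of the three separated parties, on any number of copies, leaves any two of them at distance at least $1/3$ from an ideal secret bit. In particular, its conference key rate is zero.}

\pf Take $\rho=\rho_1\otimes\rho_2\otimes\rho_3$. Here $\rho_1$ is (\ref{r1}) with $d$ large, and $\rho_2$ is $\rho_1$ with Alice and Bob exchanged. For $\rho_3$, write $\gamma=\sum_{i,i'}|i\rangle\langle i'|\otimes\gamma_{ii'}$ and set, in the manner of \cite{DC},
\[
\rho_3=\sum_{i,i'}|ii\rangle\langle i'i'|_{AB}\otimes(\gamma_{ii'})_C+\sum_{k\neq i}\proj{ki}_{AB}\otimes\id_C .
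\]
By Lemma 10, $\rho_1$ gives key across $A|BC$ and $\rho_2$ gives key across $B|AC$. If Alice and Bob meet, they project $\rho_3$ onto the span of the $|ii\rangle$ and recover $\gamma$ across $C|AB$.

We show that $\rho_2$ and $\rho_3$ are screened. It suffices to write each as a sum of terms $a_A\otimes\tau_{BC}$ with $a,\tau,\tau^\Gamma\geq0$, since the two decompositions can then be taken equal.

Let the $\theta_i$ be independent and uniform fourth roots of unity. Put $|\theta\rangle=\sum_i\theta_i|i\rangle$ and $D_\theta=\sum_i\theta_i\proj i$. The average of $\bar\theta_k\theta_{k'}\theta_i\bar\theta_{i'}$ is $1$ if $(k,i)=(k',i')$ or $(k,k')=(i,i')$, and is $0$ otherwise. Therefore
\begin{align*}
\rho_3&=\mathbb E\,\proj{\bar\theta}_A\otimes(D_\theta\gamma D_\theta^\dagger)_{BC}+\sum_{k\neq i}\proj{ki}_{AB}\otimes(\id-\gamma_{ii})_C,\\
\id+\proj\Phi&=\mathbb E\,\proj{\bar\theta}\otimes\proj\theta+\sum_i\proj{ii},
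\end{align*}
where $D_\theta$ acts on $B$. The first line has the required form, because $\gamma^\Gamma\geq0$ and $\gamma_{ii}\leq\id$. Inserting the second line in
\[
\rho_2=(\id-\eta\gamma)_{BC}\otimes\id_{C'A}+\eta\,\gamma_{BC}\otimes(\id+\proj\Phi)_{C'A}
\]
gives the required form too, because $\gamma$ and $\gamma^\Gamma$ are states and so lie between $0$ and $\id$.

By Lemmas 9 and 10, $\rho$ is screened, and the claim holds for the two pairs that contain Alice. Exchanging Alice and Bob swaps $\rho_1$ with $\rho_2$ and fixes $\rho_3$. So the claim also holds for Bob and Charlie. $\Box$

\section{Conclusions}

For a key between two fixed parties with trusted helpers, and for formation, monotonicity is the only constraint on which groupings succeed. Although splittings govern each member of the Masanes--Ac\'\i n family, products of its members already realize every monotone distillation rule of this kind. For quantum sources, key across all splittings does not imply a key for even one pair of separated parties. Partial transposition, whose role in key agreement was raised in \cite{MA}, enters that proof as a symmetry of the separated parties which is lost when two of them meet.

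The case we have not settled is a classical source with key across all splittings and no conference key. Lemmas 2 and 3 cannot produce one, since their first use of conditional independence already makes some splitting non-distillable. A concrete candidate is the source of Example 1 multiplied by the third distribution of the same kind, in which the weight $1/2$ belongs to the strings $001$ and $110$.

\section*{Appendix: Repeated code protocol}

We prove Lemma 4 with a version of the protocol of \cite{Maurer,MA}. Let $\sigma$ have $r$ groups. The parties divide their realizations into blocks of length $N$. For each block, every group announces whether all its bits, over all its members and all $N$ realizations, are equal. It does not announce their value. The block is kept if all groups say yes, which has positive probability.

A kept block consists of $N$ repetitions of one string $x$ that is constant on each group, and $x$ has probability proportional to $W(x)^N$. By (\ref{W}), there are $2^{r-1}$ such strings with $x_1=x_2$, each of weight $1$, and $2^{r-1}$ with $x_1\neq x_2$, each of weight $2^{-N}$. Eve cannot distinguish $\mathbf 0$ from $\mathbf 1$. For a kept block, therefore,
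\[
H(X_1|E^N)=\frac{2}{2^{r-1}(1+2^{-N})}\geq2^{1-r},\qquad H(X_1|X_2)\leq h(2^{-N}),
\]
where $h$ is the binary entropy. For large fixed $N$, the bound (\ref{ck}) applied to the kept blocks gives $S_\sigma>0$. $\Box$

\end{document}
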